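# Admissible sequences of powers in three hybrid algorithms for quasi-asymptotically pseudocontractive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract** Gao, Ma and Zhou gave three hybrid projection algorithms for a finite family of uniformly Lipschitzian, quasi-asymptotically pseudocontractive mappings with a common fixed point, acting on a bounded closed convex subset of a Hilbert space. Each algorithm uses the $n$th powers of the mappings in its $n$th round. We determine exactly which sequences $m_n\to\infty$ can replace $n$. Convergence to the nearest common fixed point holds for all such families if and only if the point mass at $1$ is the only probability measure on the unit circle whose Fourier coefficients tend to $1$ along $\{m_n\}$. We also find the exact criteria for compact domains, for summable error terms, and for both restrictions together. The last criterion is $\sum_n|z^{m_n}-1|^2=\infty$ for every unimodular $z\ne1$. The four criteria are distinct, and none depends on the choice of algorithm. The primes and $2^n+1$ always work, whereas the Fibonacci numbers fail for a quasi-nonexpansive mapping in $\mathbb R^3$.

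**Keywords** Quasi-asymptotically pseudocontractive mappings · Hybrid algorithms · Rigidity sequences · Strong convergence · Hilbert spaces

**Mathematics Subject Classification (2020)** 47H09 · 47J26 · 37A46

## 1 Introduction

Let $C$ be a nonempty bounded closed convex subset of a real Hilbert space $H$. We write $P_C$ for the metric projection onto $C$, and $F(T)$ for the fixed point set of $T:C\to C$.

The mapping $T$ is *uniformly $L$-Lipschitzian* if every power $T^j$, $j\ge1$, is $L$-Lipschitzian. It is *quasi-asymptotically pseudocontractive* if $F(T)\neq\emptyset$ and there are numbers $k_j\ge1$ with $k_j\to1$ such that
$$\langle T^jx-q,x-q\rangle\le k_j\|x-q\|^2\qquad(x\in C,\ q\in F(T),\ j\ge1).$$
Any such $\{k_j\}$ is an *asymptotic sequence* for $T$. If $F(T)\ne\emptyset$ and $\|Tx-q\|\le\|x-q\|$ for all $x\in C$ and $q\in F(T)$, then $T$ is *quasi-nonexpansive*, and one can take $k_j\equiv1$.

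Hybrid projection methods for nonexpansive mappings were developed by Nakajo and Takahashi [1] and, in the shrinking form used here, by Takahashi, Takeuchi and Kubota [2]. Zhou and Su [3] treated quasi-asymptotically pseudocontractive mappings. Gao, Ma and Zhou [4] proposed and compared a sequential, a greedy and a cyclic algorithm for a finite family. We state their algorithms with an arbitrary sequence of positive integers $\{m_n\}_{n\ge0}$, $m_n\to\infty$, as exponents.

Let $T_1,\dots,T_N:C\to C$ be uniformly $L$-Lipschitzian and quasi-asymptotically pseudocontractive, with a common asymptotic sequence $\{k_j\}$ and with $F=\bigcap_iF(T_i)\ne\emptyset$. All step sizes lie in an interval $[a,b]\subset(0,\frac1{1+L})$. Put
$$\sigma_n=(k_{m_n}-1)(\operatorname{diam}C)^2,\qquad c(\alpha)=\alpha[1-(1+L)\alpha].$$
For $S:C\to C$ and $x\in C$, put $y=(1-\alpha)x+\alpha Sx$ and
$$W(S,x,\alpha,\sigma)=\{u:\ c(\alpha)\|x-Sx\|^2\le\langle x-u,y-Sy\rangle+\sigma\}.$$
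Each algorithm starts from $x_0\in C_0=C$ and sets $x_{n+1}=P_{C_{n+1}}x_0$. The sequential algorithm takes
$$\begin{cases}y_n^0=x_n,\quad y_n^i=(1-\alpha_{n,i})y_n^{i-1}+\alpha_{n,i}T_i^{m_n}y_n^{i-1},\\ C_{n+1}=C_n\cap\bigcap_{i=1}^NW(T_i^{m_n},y_n^{i-1},\alpha_{n,i},\sigma_n).\end{cases}\tag{1.1}$$
The greedy algorithm takes
$$\begin{cases}i_n\in\operatorname{argmax}_i\|x_n-T_i^{m_n}x_n\|,\\ C_{n+1}=C_n\cap W(T_{i_n}^{m_n},x_n,\alpha_n,\sigma_n).\end{cases}\tag{1.2}$$
The cyclic algorithm writes $n=hN+i-1$ with $1\le i\le N$ and takes
$$\begin{cases}y_n=(1-\alpha_n)x_n+\alpha_nT_i^{m_h}x_n,\quad z_n=(1-\beta_n)x_n+\beta_nT_i^{m_h}y_n,\\ C_{n+1}=\{u\in C_n:\beta_nc(\alpha_n)\|x_n-T_i^{m_h}x_n\|^2\le\langle x_n-u,x_n-z_n\rangle+2\sigma_h\}.\end{cases}\tag{1.3}$$
We call $H$, $C$, $L$, $\{T_i\}$, $\{k_j\}$, $x_0$ and the step sizes the *data*. An algorithm *succeeds* if $x_n\to P_Fx_0$ in norm. The theorems of [4] say that all three succeed when the exponents are $1,2,3,\dots$.

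When $k_j\to1$ slowly, faster exponents reduce the error terms $\sigma_n$. They cannot be chosen freely, however.

**Example 1.1** Let $Tx=-x$ on $[-1,1]$ and $m_n=2^{n+1}$. Then $T^{m_n}=I$, and none of the algorithms leaves $x_0$.

Sparse exponents were used by Bruck, Kuczumow and Reich [5], and later by Kozlowski [6], in Mann-type processes for mappings of asymptotically nonexpansive type. Their sufficient conditions ask for summable error terms and for $m_{n+1}=m_n+1$ on a set of indices with bounded gaps. We know of no earlier characterization of the admissible exponents. This leads to our question: *for which sequences $\{m_n\}$ do (1.1)–(1.3) always succeed?*

Let $\mathbb T^*=\{z\in\mathbb C:|z|=1,\ z\ne1\}$. A sequence $\{f_n\}$ in a Hilbert space has *finite 2-variation* if the sums $\sum_j\|f_{n_{j+1}}-f_{n_j}\|^2$ are bounded over all finite increasing sequences of indices. Consider four conditions.

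- **(P₀)** There is no $z\in\mathbb T^*$ with $z^{m_n}\to1$.
- **(P₂)** There is no $z\in\mathbb T^*$ with $\sum_n|z^{m_n}-1|^2<\infty$.
- **(M₀)** There is no Borel probability measure $\mu$ on $\mathbb T^*$ with $\int|z^{m_n}-1|^2d\mu\to0$.
- **(M₂)** There is no Borel probability measure $\mu$ on $\mathbb T^*$ admitting a sequence of unit vectors $f_n\in L^2(\mu)$ of finite 2-variation with $\sum_n\int|z^{m_n}-1|^2|f_n|^2d\mu<\infty$.

We prove that, for each of the three algorithms, these are the necessary and sufficient conditions for success on all data of the following kinds.

| | arbitrary $C$ | compact $C$ |
|---|---|---|
| arbitrary $\{k_j\}$ | (M₀) | (P₀) |
| $\sum_n(k_{m_n}-1)<\infty$ | (M₂) | (P₂) |

The failure of (M₀) with a continuous measure characterizes the rigidity sequences of ergodic theory [7, 8]. The series in (P₂) occurs in the spectral theory of nonsingular transformations [9].

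The main work is necessity in the second row. There we construct mappings with $k_j\equiv1$ and $L$ arbitrarily close to $1$ for which the algorithm removes its current iterate in every round and still converges to a point that is not fixed.

## 2 Preliminaries

**Lemma 2.1** [1, 4] *Let $D\subset H$ be nonempty, closed and convex. A point $p\in D$ equals $P_Dx$ if and only if $\langle x-p,u-p\rangle\le0$ for all $u\in D$. In that case $\|u-p\|^2\le\|u-x\|^2-\|p-x\|^2$ for all $u\in D$.*

**Lemma 2.2** [3] *If $T:C\to C$ is uniformly Lipschitzian and quasi-asymptotically pseudocontractive, then $F(T)$ is closed and convex.*

**Lemma 2.3** *A sequence $\{f_n\}$ has finite 2-variation if and only if there are summable numbers $\omega_j\ge0$ with*
$$\|f_p-f_n\|^2\le\sum_{n\le j<p}\omega_j\qquad(n<p).\tag{2.1}$$
*In particular, such a sequence converges.*

*Proof* Sufficiency is clear. Conversely, let $s_n$ be the supremum of the defining sums over indices at most $n$. Then $s_p\ge s_n+\|f_p-f_n\|^2$, so $\omega_j=s_{j+1}-s_j$ will do. □

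The next lemma uses averaging by a Banach limit, a device going back to Sz.-Nagy [10].

**Lemma 2.4** *Let $T:C\to C$ be uniformly $L$-Lipschitzian. There are a unitary operator $U$ on a complex Hilbert space $K$ and an $L$-Lipschitzian map $\Lambda:C\to K$ with $\Lambda T=U\Lambda$. Moreover, if $T^{m_n}v\to v$ and $Tv\ne v$, then $U\Lambda v\ne\Lambda v$.*

*Proof* Give the bounded sequences in $H$ the semi-inner product $\operatorname{LIM}_j\langle u_j,u_j'\rangle$, where LIM is a Banach limit. Factor out the null vectors, complete and complexify. The left shift induces a surjective isometry $U$. Let $\Lambda x$ be the class of $(T^jx)_{j\ge1}$. This gives the first assertion.

For $m_n>j$ we have $\|T^{m_n}v-T^{m_n+1}v\|\le L\|T^jv-T^{j+1}v\|$. Letting $n\to\infty$, squaring and applying LIM gives $\|v-Tv\|\le L\|\Lambda v-U\Lambda v\|$. □

**Lemma 2.5** *Let $U$ be unitary, let $\varphi_n\to\varphi$ with $U\varphi\ne\varphi$, and put $d_n=\|U^{m_n}\varphi_n-\varphi_n\|$.*

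(a) *If $d_n\to0$, then (M₀) fails.*

(b) *If $\{\varphi_n\}$ has finite 2-variation and $\sum d_n^2<\infty$, then (M₂) fails.*

(c) *If $\{U^j\varphi:j\ge0\}$ is relatively compact, then some $z\in\mathbb T^*$ satisfies $|z^{m_n}-1|=O(d_n)$ as $n\to\infty$.*

*Proof* Project onto the orthogonal complement of the fixed vectors and restrict to a separable reducing subspace containing the projected vectors. By the spectral theorem, we may then assume that $U$ is multiplication by $z$ on a subspace of $L^2(\mu;\ell^2)$, where $\mu$ is a probability measure on $\mathbb T^*$, and that $\varphi\ne0$.

In (a) we have $U^{m_n}\varphi\to\varphi$, so the normalization of $\|\varphi(z)\|_{\ell^2}^2\,d\mu$ violates (M₀).

In (b), the scalar functions $\|\varphi_n(\cdot)\|_{\ell^2}$ have finite 2-variation in $L^2(\mu)$, and their norms tend to $\|\varphi\|>0$. Normalize them, changing finitely many terms if necessary. The resulting sequence violates (M₂).

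For (c), recall that a vector with relatively compact orbit under a unitary operator lies in the closed span of the eigenvectors [11, Chapter 16]. Choose a unit eigenvector $e$, with eigenvalue $z\ne1$, such that $\langle\varphi,e\rangle\ne0$. Then $|z^{m_n}-1|\,|\langle\varphi_n,e\rangle|\le d_n$. □

**Lemma 2.6** *Let $0\in X\subset H$ and let $\Phi_0:X\to H$ satisfy $\Phi_0(0)=0$. Suppose that $\Phi_0-I$ is $\eta$-Lipschitzian, where $\eta\le1/16$. Then there is a bijection $\Phi:H\to H$ such that $\|\Phi x\|=\|x\|$ for all $x$, the map $\Phi-I$ is $8\eta$-Lipschitzian, and $\Phi x$ is a positive multiple of $\Phi_0x$ for $x\in X$.*

*Proof* Kirszbraun's theorem [12] extends a Lipschitz map from a subset of a Hilbert space into a Hilbert space without increasing its constant. Extend $\Phi_0-I$ in this way to $\psi:H\to H$. Put
$$G(x,u)=\|x\|\frac{x+u}{\|x+u\|}-x,\qquad \Phi x=x+G(x,\psi x),\qquad\Phi0=0.$$
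For $x\neq0$ and $\|u\|\le\eta\|x\|$, write $q=\|x\|/\|x+u\|$, $e=x/\|x\|$ and $e'=(x+u)/\|x+u\|$. Then $|q-1|\le2\eta$ and $\|e-e'\|\le2\eta$. The derivatives
$$D_xG\,h=(q-1)h+\langle e-qe',h\rangle e',\qquad D_uG\,h=q(h-\langle e',h\rangle e')$$
have norms at most $6\eta$ and $2$. Hence $\Phi-I$ is $8\eta$-Lipschitzian on segments avoiding $0$, and by continuity on all segments. The contraction principle shows that $\Phi$ is bijective. □

## 3 Main results

Fix $N\ge1$ and one of the algorithms (1.1)–(1.3). Let $\xi_n$ be the iterate at the start of round $n$. Thus $\xi_n=x_n$ for (1.1) and (1.2), and $\xi_n=x_{nN}$ for (1.3). We first record an estimate that holds for all exponents. Its first two steps follow [4].

**Proposition 3.1** *For any data, the algorithm is well defined and $x_n$ converges to some $v\in C$. If $v\in F$, then $v=P_Fx_0$. There are summable $\omega_n\ge0$ and a constant $B$ such that $\{\xi_n\}$ satisfies (2.1) and*
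$$\|\xi_n-T_i^{m_n}\xi_n\|^2\le B(\omega_n+\sigma_n)\qquad(n\ge0,\ 1\le i\le N).\tag{3.1}$$

*Proof* **Step 1** *$F\subset C_n$ for all $n$.*

Let $S=T_i^{m_n}$, $x\in C$, $r=x-Sx$, $y=x-\alpha r$ and $q\in F$. We have
$$\|(y-Sy)-r\|\le(1+L)\alpha\|r\|,\qquad\langle y-q,y-Sy\rangle\ge-\sigma_n.$$
Hence $\langle x-q,y-Sy\rangle\ge c(\alpha)\|r\|^2-\sigma_n$. Since $x-Sy=(y-Sy)+\alpha r$ and $\langle x-q,r\rangle\ge-\sigma_n$, also $\langle x-q,x-Sy\rangle\ge c(\alpha)\|r\|^2-2\sigma_n$. So $q$ satisfies every constraint in (1.1)–(1.3).

**Step 2** *The iterates converge.*

Lemma 2.1 gives
$$\|x_p-x_n\|^2\le\|x_p-x_0\|^2-\|x_n-x_0\|^2\qquad(n<p).\tag{3.2}$$
Also $\|x_n-x_0\|\le\|P_Fx_0-x_0\|$, where $P_F$ exists by Lemma 2.2. Therefore $x_n\to v$, and $v=P_Fx_0$ if $v\in F$. Take $\omega_n=\|\xi_{n+1}-x_0\|^2-\|\xi_n-x_0\|^2$.

**Step 3** *Estimate (3.1) holds.*

In Step 1, both $\|y-Sy\|$ and $\|x-Sy\|$ are at most $2\|r\|$. If $u$ satisfies the constraint generated at $x$, then
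$$a[1-(1+L)b]\,\|r\|^2\le2\|r\|\,\|x-u\|+2\sigma_n/a.$$
Hence, for a constant $B_1$,
$$\|r\|\le B_1(\|x-u\|+\sqrt{\sigma_n}).\tag{3.3}$$

For (1.2), take $u=x_{n+1}$ and use the choice of $i_n$.

For (1.3), all iterates from $\xi_n$ to $\xi_{n+1}$ lie within $\sqrt{\omega_n}$ of each other by (3.2). Apply (3.3) to each step of the round and use that $I-S$ is $(1+L)$-Lipschitzian.

For (1.1), put $r^i=y_n^{i-1}-T_i^{m_n}y_n^{i-1}$, so that $\|y_n^{i-1}-x_n\|\le\sum_{j<i}\|r^j\|$. Induction on $i$ in (3.3) gives $\|r^i\|=O(\sqrt{\omega_n}+\sqrt{\sigma_n})$. The Lipschitz bound on $I-S$ again gives (3.1). □

**Theorem 3.1** (i) *The algorithm succeeds for all data if and only if (M₀) holds.*

(ii) *It succeeds for all data with $C$ compact if and only if (P₀) holds. If (P₀) fails, there is a counterexample in $\mathbb R^2$.*

*Proof* **Step 1** *Sufficiency.*

Suppose that the algorithm does not succeed. By Proposition 3.1, $Tv\ne v$ for some $T=T_i$. Since $\sigma_n\to0$, (3.1) and the uniform Lipschitz condition give $T^{m_n}v\to v$. Apply Lemma 2.4 and put $\varphi_n=\Lambda\xi_n$, $\varphi=\Lambda v$. Then $U\varphi\ne\varphi$, the sequence $\{\varphi_n\}$ has finite 2-variation, and
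$$\|U^{m_n}\varphi_n-\varphi_n\|^2\le L^2B(\omega_n+\sigma_n).\tag{3.4}$$
By Lemma 2.5(a), (M₀) fails. If $C$ is compact, the orbit of $\varphi$ lies in the compact set $\Lambda(C)$, so (P₀) fails by Lemma 2.5(c).

**Step 2** *Necessity.*

Let $\mu$ violate (M₀). Regard complex $L^2(\mu)$ as a real Hilbert space, and let $C$ be its unit ball. Let $T_1$ be multiplication by $z$, let $T_i=I$ for $i\ge2$, and let $x_0$ be the constant function $1$. Then $F=\{0\}$.

Put $k_j=1+\|T_1^jx_0-x_0\|^2$ if $j$ is a term of $\{m_n\}$, and $k_j=1$ otherwise. This is an asymptotic sequence. By induction, $x_0$ satisfies every constraint, so $x_n=x_0\notin F$ for all $n$. If (P₀) fails, take $\mu$ to be a point mass. □

This counterexample uses an asymptotic sequence larger than necessary, as the definition permits. Those in the next theorem have no error terms at all.

**Theorem 3.2** (i) *The algorithm succeeds for all data with $\sum_n(k_{m_n}-1)<\infty$ if and only if (M₂) holds.*

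(ii) *It succeeds for all such data with $C$ compact if and only if (P₂) holds.*

*In both parts, when the condition fails, there is for every $L>1$ a counterexample consisting of quasi-nonexpansive, uniformly $L$-Lipschitzian mappings, with $k_j\equiv1$.*

*Proof* **Step 1** *Sufficiency.*

If the algorithm does not succeed, we obtain (3.4) as before. Its right-hand side is now summable. Apply Lemma 2.5(b) for (i) and Lemma 2.5(c) for (ii).

**Step 2** *Choice of parameters for necessity.*

Suppose that (M₂) fails. Let $K$ be $L^2(\mu)$, regarded as a real space, and let $U$ be multiplication by $z$. Then $U$ is orthogonal and has no nonzero fixed vector. There are unit vectors $f_n$ satisfying (2.1) such that $d_n=\|U^{m_n}f_n-f_n\|$ is square summable. If (P₂) fails, we have the same situation with $K=\mathbb C$ and $f_n=1$. Let $f=\lim f_n$, and note that $U^{m_n}f\to f$.

It suffices to treat $N=1$, because identity mappings can be added to the family. Fix $L>1$ and use a constant step size $\alpha\in(0,\frac1{1+L})$. Put
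$$\lambda=\frac{c(\alpha)}{1-\alpha}\ \text{ for (1.1) and (1.2)},\qquad\lambda=c(\alpha)\ \text{ for (1.3)}.$$
Then $0<\lambda\le1/4$.

Choose $\alpha$ so that $1-\alpha$ is not an integer power of $1-\lambda$. This excludes only countably many values, since each equation $1-\alpha=(1-\lambda)^j$ is rational in $\alpha$ and fails at $\alpha=\frac1{1+L}$. The numbers
$$(1-\lambda)^j,\qquad(1-\alpha)(1-\lambda)^j\qquad(j\in\mathbb Z)\tag{3.5}$$
are then distinct, and the ratio of any two is bounded away from $1$.

Let $\delta\in(0,1/10)$ be small. From now on, constants in $O(\cdot)$ depend only on $\alpha$ and $\lambda$. Define
$$t_n=\delta^{-2}\sum_{j\ge n}2^{n-j}\bigl(d_j+\sqrt{\omega_j}+2^{-j}\bigr),$$
where $\omega_j$ comes from (2.1) for $\{f_n\}$. By Young's convolution inequality, $\{t_n\}\in\ell^2$. Also
$$0<t_{n+1}\le2t_n,\qquad d_n\le\delta^2t_n,\qquad\|f_p-f_n\|\le\delta^2\Bigl(\sum_{n\le j<p}t_j^2\Bigr)^{1/2}.\tag{3.6}$$

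Choose $\ell\ge1$ so large that, with $h_n=\delta(1-\lambda)^{n-\ell}$,
$$\sum_{j>\ell}t_j^2\le(\lambda\delta)^2,\qquad h_0-\delta\ge\frac3{\lambda\delta},\qquad\|U^{m_n}f-f\|\le\delta h_n\quad(n\le\ell).\tag{3.7}$$
The last requirement can be met because $\max_{n\le\ell}(1-\lambda)^{\ell-n}\|U^{m_n}f-f\|\to0$ as $\ell\to\infty$. For $n\le\ell$, replace $f_n$ by $f$ and redefine $d_n$ accordingly. We use (3.6) only for $n>\ell$.

Put $\epsilon_n=1$ for $n\le\ell$. For $n>\ell$, choose $\epsilon_n=\pm1$ opposite in sign to the preceding partial sum, so that
$$\Bigl|\sum_{\ell<j\le n}\epsilon_jt_j\Bigr|\le\sup_{j>\ell}t_j\le\lambda\delta.\tag{3.8}$$

**Step 3** *The intended trajectory.*

Let $E$ have orthonormal basis $e,e_\ell,e_{\ell+1},\dots$. Put $Z=K\otimes E$ and $H=Z\oplus\mathbb R\nu$, with $\|\nu\|=1$. Identify $u\in E$ with $f\otimes u$. Define $w=e+\lambda^{-1}\sum_{j>\ell}t_je_j$ and
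$$x_n=\begin{cases}w+h_n\nu,&n\le\ell,\\ w+\delta\nu-e_\ell-\sum_{\ell<j<n}t_je_j,&n>\ell,\end{cases}\qquad a_n=\begin{cases}\nu,&n<\ell,\\ \nu+\lambda\delta e_\ell,&n=\ell,\\ \epsilon_n(\nu+\delta e_\ell)+\lambda\delta e_n,&n>\ell.\end{cases}$$
Then $\langle x_n,a_n\rangle$ equals $h_n$ for $n\le\ell$ and $\delta t_n$ for $n>\ell$. Put
$$r_n=\frac{\langle x_n,a_n\rangle}{\|a_n\|^2}a_n,\qquad g_n=x_n-r_n,\qquad y_n=g_n+(1-\alpha)r_n,$$
$$W_n=\{u:\langle u,a_n\rangle\le(1-\lambda)\langle x_n,a_n\rangle\}.$$
Note that $g_n\perp r_n$. Consequently, if a mapping $T$ satisfies
$$T^{m_n}x_n=T^{m_n}y_n=g_n,\tag{3.9}$$
then the half-space that the algorithm generates at $x_n$, with $\sigma_n=0$, is exactly $W_n$.

We claim that
$$x_{n+1}=P_{W_0\cap\dots\cap W_n}x_0.\tag{3.10}$$
For $n<\ell$ this follows from $h_{n+1}=(1-\lambda)h_n$. Let $n\ge\ell$. Substitution shows that $x_{n+1}$ lies on the boundaries of $W_{\ell-1},\dots,W_n$, and hence also in the earlier half-spaces. Put
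$$s=\frac1{\lambda\delta}\sum_{\ell<j\le n}\epsilon_jt_j,\qquad s'=\frac{1-\delta s}{\lambda\delta}.$$
Then
$$x_0-x_{n+1}=(h_0-\delta-s-s')\,a_{\ell-1}+s'a_\ell+\sum_{\ell<j\le n}\frac{t_j}{\lambda\delta}\,a_j.$$
By (3.8), $|s|\le1$ and $0<s'\le2/(\lambda\delta)$. By (3.7), all the coefficients are nonnegative. Lemma 2.1 now gives (3.10).

**Step 4** *A change of variables along the trajectory.*

Let $P$ be the orthogonal projection onto $Z$. Put $\bar g_n=Pg_n\in E$ and $q_n=\|\bar g_n\|/\|g_n\|$. Let $X_n=\{g_n,y_n,x_n\}$ and $X=\{0\}\cup\bigcup_nX_n$. Define $\Phi_0(0)=0$ and
$$\Phi_0(g_n)=f_n\otimes\bar g_n,\qquad\Phi_0(g_n+\tau r_n)=U^{-m_n}f_n\otimes\bar g_n+\tau\epsilon_nq_n\|r_n\|\nu\quad(\tau=1-\alpha,\ 1).$$
We show that $\psi=\Phi_0-I$ is $O(\delta)$-Lipschitzian. The distance estimates below also show that the listed points are distinct, apart from $g_0=\dots=g_{\ell-1}=w$, where the definitions agree.

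For all $n$ we have
$$\langle g_n,e\rangle=1,\qquad\|g_n\|\le2,\qquad|\langle g_n,\nu\rangle|\le2\delta,\qquad r_n/\|r_n\|=\epsilon_n\nu+O(\delta).$$
In particular, $q_n=1+O(\delta)$. By (3.6) and (3.7), $d_n\le\delta\langle x_n,a_n\rangle\le2\delta\|r_n\|$. It follows that
$$\psi(g_n)=(f_n-f)\otimes\bar g_n-\langle g_n,\nu\rangle\nu,\qquad\|\psi(x)-\psi(g_n)\|=O(\delta)\|r_n\|\quad(x\in X_n).\tag{3.11}$$
Let $x,x'$ be distinct points of $X$. There are four cases.

*Case 1: both points lie in $X_0\cup\dots\cup X_\ell$.* We have $\psi(w)=0$ and
$$g_\ell-w=\frac{\lambda\delta^2}{1+\lambda^2\delta^2}(\lambda\delta\nu-e_\ell).$$
Thus $\|g_\ell-w\|\le\delta^2$ and $\|\psi(g_\ell)\|\le\delta\|g_\ell-w\|$. The points other than $w$ and $g_\ell$ have the form $w+h\nu$, except that $y_\ell$ is displaced from this form by $\alpha(g_\ell-w)$. Here $h\ge(1-\alpha)\delta$, and the numbers $h/\delta$ are distinct members of (3.5). For small $\delta$, therefore,
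$$\|x-w\|+\|x'-w\|=O(\|x-x'\|).$$
By (3.11), $\|\psi(x)\|=O(\delta)\|x-w\|$, and likewise for $x'$. This gives the required bound.

*Case 2: both points lie in one $X_n$ with $n>\ell$.* Then $\|x-x'\|\ge\alpha\|r_n\|$, and (3.11) applies.

*Case 3: $x\in X_n$ and $x'\in X_p$ with $\ell<n<p$.* Put $\Delta=\|x_p-x_n\|=(\sum_{n\le j<p}t_j^2)^{1/2}$. By (3.6), $\|r_n\|\le\delta\Delta$ and $\|r_p\|\le2\delta\Delta$. So $\|x-x'\|$ and $\|g_n-g_p\|$ lie between $(1-3\delta)\Delta$ and $(1+3\delta)\Delta$. Since $\langle x_n-x_p,\nu\rangle=0$, (3.6) and (3.7) give
$$\|\psi(g_n)-\psi(g_p)\|\le2\|f_n-f_p\|+\|f_p-f\|\,\|g_n-g_p\|+\|r_n\|+\|r_p\|=O(\delta)\Delta.$$
Now use (3.11).

*Case 4: the remaining pairs.* The preceding estimates give $\|\psi(x)\|=O(\delta)\|x\|$ on $X$, which covers pairs containing $0$. If $x\in X_n$ and $x'\in X_p$ with $n\le\ell<p$, their $e_\ell$-coordinates differ by at least $1/2$, and $\|x'\|\le2$. Hence $\|x\|+\|x'\|=O(\|x-x'\|)$, and the bound follows again.

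**Step 5** *Construction of the mapping.*

Take $\delta$ so small that the Lipschitz constant $\eta$ of $\psi$ satisfies $\eta\le1/16$ and $(1+8\eta)/(1-8\eta)\le L$. Let $\Phi$ be given by Lemma 2.6, and put $V=U\otimes I$ on $Z$.

Since $g_n\perp r_n$, we have $\|\Phi_0x\|=q_n\|x\|$ on $X_n$. Thus $\Phi=q_n^{-1}\Phi_0$ on $X_n$, and
$$P\Phi x_n=P\Phi y_n=V^{-m_n}\Phi g_n.\tag{3.12}$$
Let $D\subset Z$ be the closed convex hull of $0$ and all $V^j\Phi g_n$ with $j\in\mathbb Z$, $n\ge0$. It is bounded, and $VD=D$. Define
$$T=\Phi^{-1}VP_D\Phi,\qquad C=\overline{\operatorname{conv}}\bigl(\Phi^{-1}(D)\cup\{x_n:n\ge0\}\bigr).$$
Then $C$ is bounded, $T(C)\subset C$, and $T^j=\Phi^{-1}V^jP_D\Phi$ for $j\ge1$. Hence $T$ is uniformly $L$-Lipschitzian and $\|Tx\|\le\|x\|$.

If $Tx=x$, then $\Phi x$ lies in $D$ and is fixed by $V$, so $x=0$. Therefore $F(T)=\{0\}$ and $T$ is quasi-nonexpansive.

Since $P_D=P_DP$, (3.12) gives (3.9). By (3.10) and induction, $\{x_n\}$ is the sequence generated by the algorithm. As $\langle x_n,e\rangle=1$ for all $n$, it does not converge to $0$.

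Finally, suppose that $K=\mathbb C$. The powers of $V$ then form a relatively compact set in the operator norm, and $\{x_n\}$ and $\{g_n\}$ converge. The closed convex hull of a compact set is compact, so $D$ and $C$ are compact. This proves necessity in (ii) as well. □

## 4 Rate of convergence and examples

Exponents of exponential growth can be used with an explicit bound on the residuals.

**Proposition 4.1** *Let $m_{n+1}=Am_n+1$ for an integer $A\ge1$. For any data, each algorithm succeeds, and there is a constant $B'$ such that*
$$\min_{n<p}\ \max_i\|\xi_n-T_i\xi_n\|^2\le\frac{B'}p\Bigl(1+\sum_{n\le p}\sigma_n\Bigr)\qquad(p\ge1).$$

*Proof* Write $\rho(j)=\|\xi_n-T_i^j\xi_n\|$. The triangle inequality gives
$$\rho(1)\le\rho(m_{n+1})+L\rho(Am_n),\qquad\rho(Am_n)\le[1+(A-1)L]\,\rho(m_n).$$
By (3.1) at $n$ and $n+1$, together with $\|\xi_{n+1}-\xi_n\|^2\le\omega_n$, we get $\rho(1)^2=O(\omega_n+\omega_{n+1}+\sigma_n+\sigma_{n+1})$. Thus $v\in F$. Summing over $n<p$ gives the bound. □

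For instance, suppose that $k_j-1=O((\log j)^{-2})$. The bound on the least residual in $p$ rounds is $O(1/\log p)$ for $A=1$, the choice made in [4], and $O(p^{-1/2})$ for $A=2$. This counts projections. Evaluating the higher powers has its own cost.

**Corollary 4.1** (i) *Each algorithm succeeds for all data if $\{m_n\}$ is the sequence of primes, the sequence $2^n+1$, or the sequence of values of a nonconstant integer polynomial whose values are positive and have greatest common divisor $1$.*

(ii) *If $m_{n+1}/m_n\to\infty$, each algorithm fails for some data in $\mathbb R^2$. If $\sum(m_n/m_{n+1})^2<\infty$, each fails for some data with $C$ compact and $k_j\equiv1$.*

*Proof* (i) For polynomials and primes, the Cesàro means of $|z^{m_n}-1|^2$ have positive lower limit for every $z\in\mathbb T^*$. For roots of unity this is elementary. For other $z$ it follows from the theorems of Weyl and Vinogradov that $\{m_n\theta\}$ is equidistributed modulo $1$ for irrational $\theta$ (see [13]). Fatou's lemma gives (M₀).

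For $m_n=2^n+1$ we have $2m_n-m_{n+1}=1$. Hence $|z-1|\le2|z^{m_n}-1|+|z^{m_{n+1}}-1|$, which gives (M₀).

(ii) We use a classical argument (cf. [14]). Choose $n_0$ such that $m_{n_0}\ge2$ and $m_{n+1}\ge4m_n$ for $n\ge n_0$. Put $\theta_{n_0}=1/m_{n_0}$, and let $\theta_{n+1}$ be a multiple of $1/m_{n+1}$ nearest to $\theta_n$. The limit $\theta$ satisfies $|\theta-\theta_n|\le1/m_{n+1}$. So $z=e^{2\pi i\theta}\ne1$ and $|z^{m_n}-1|\le2\pi m_n/m_{n+1}$ for $n\ge n_0$. Apply Theorems 3.1 and 3.2. □

**Example 4.1** *The Fibonacci numbers fail in $\mathbb R^3$ with $k_j\equiv1$, although consecutive terms are coprime.*

Let $\{m_n\}$ be the Fibonacci sequence, $\gamma=(1+\sqrt5)/2$ and $z=e^{2\pi i\gamma}$. Binet's formula gives $|z^{m_n}-1|=O(\gamma^{-n})$. Here only the first part of the trajectory in Theorem 3.2 is needed.

In $H=\mathbb C\oplus\mathbb R\nu$ take $g_n=1$ and $x_n=1+h_n\nu$, with $h_n=h_0(1-\lambda)^n$. Let $\Phi_0$ fix $0$ and $1$, and put
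$$\Phi_0(1+\tau h_n\nu)=z^{-m_n}+\tau h_n\nu\qquad(\tau=1-\alpha,\ 1).$$
Since $\gamma^{-1}<3/4\le1-\lambda$, a large $h_0$ gives $|z^{m_n}-1|\le\delta h_n$ for all $n$. By the separation of the numbers (3.5), $\Phi_0-I$ is $O(\delta)$-Lipschitzian. Step 5, with $V$ equal to multiplication by $z$, yields a quasi-nonexpansive, uniformly $L$-Lipschitzian $T$ with $F(T)=\{0\}$ for which $x_n\to1$.

Directly from the definitions,
$$(\mathrm M_0)\Rightarrow(\mathrm P_0)\Rightarrow(\mathrm P_2),\qquad(\mathrm M_0)\Rightarrow(\mathrm M_2)\Rightarrow(\mathrm P_2).$$
The next two examples show that (P₀) and (M₂) are incomparable. Hence all four conditions are distinct.

**Example 4.2** *(M₂) does not imply (P₀).*

Let $b_k$ be the Fibonacci numbers. Form $\{m_n\}$ from successive blocks, the $k$th consisting of $b_{k+1}^2$ copies of the pair $b_k,b_{k+1}$. The point $z$ of Example 4.1 violates (P₀).

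Suppose that $\mu$ and $\{f_n\}$ violate (M₂), and put $d_n=\|(z^{m_n}-1)f_n\|$. Bézout's identity gives $|z-1|\le b_{k+1}(|z^{b_k}-1|+|z^{b_{k+1}}-1|)$ on the circle. For each pair $m_n,m_{n+1}$ in block $k$, therefore,
$$\|(z-1)f_n\|\le b_{k+1}\bigl(d_n+d_{n+1}+2\|f_{n+1}-f_n\|\bigr).$$
The left side has a positive limit. So every late block contributes at least a fixed positive amount to the convergent series $\sum_n(d_n+d_{n+1}+2\|f_{n+1}-f_n\|)^2$, a contradiction.

**Example 4.3** *There is a strictly increasing sequence satisfying (P₀) but not (M₂).* With these exponents the algorithms succeed on every compact domain, yet fail for some data with $k_j\equiv1$.

Fayad and Thouvenot [15] separated (P₀) from (M₀). We combine their idea of repeatedly splitting and moving atoms with a logarithmic cutoff of the kind familiar from the Rademacher–Menshov theory of orthogonal series.

On $\mathbb Z$ put $\chi_k(x)=k^{-1}\sum_{s=0}^{k-1}(1-2^{-s}|x|)_+$. Then $0\le\chi_k\le1=\chi_k(0)$. Translation by $h$ changes the $s$th summand by at most $2^{1+s/2}\min\{1,2^{-s}|h|\}$ in $\ell^2$. Summing over $s$ gives
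$$\|\chi_k\|_2^2\le\frac{16\cdot2^k}{k^2},\qquad\|\chi_k(\cdot+h)-\chi_k\|_2^2\le\frac{196|h|}{k^2}.\tag{4.1}$$

Give $\Omega=\prod_{k\ge1}\{1,\dots,2^k\}$ the product of the uniform probability measures. We construct, in stages, the exponents and functions $\theta_k:\Omega\to\mathbb R$ depending on the first $k$ coordinates. Start with $\theta_0=1/2$.

At stage $k$, let $A_k$ be one plus the sum of all exponents already chosen. Choose distinct primes $p_{k,1},\dots,p_{k,2^k}>2^{k+2}A_k$. Let $\theta_k(w)$ be the largest multiple of $1/p_{k,w_k}$ not exceeding $\theta_{k-1}(w)$. The integers $Q_{k,i}=\prod_{j\ne i}p_{k,j}$ have greatest common divisor $1$, so $\sum_ic_{k,i}Q_{k,i}=1$ for some integers $c_{k,i}$. Put $B_k=k\sum_i|c_{k,i}|$. For $i=1,\dots,2^k$ in turn, append $B_k+1$ consecutive multiples of $Q_{k,i}$, all larger than the previous exponents. Call these terms block $(k,i)$.

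*Condition (P₀) holds.* If $\operatorname{dist}(t,\mathbb Z)\ge1/k$, then $\operatorname{dist}(Q_{k,i}t,\mathbb Z)\ge1/B_k$ for some $i$. Hence $\operatorname{dist}(jQ_{k,i}t,\mathbb Z)\ge1/4$ for some $1\le j\le B_k$. Since $jQ_{k,i}$ is a difference of two terms of block $(k,i)$, one of them satisfies $\operatorname{dist}(m_nt,\mathbb Z)\ge1/8$. For $t\notin\mathbb Z$ this happens at every late stage.

*Condition (M₂) fails.* The functions $\theta_k$ converge uniformly to some $\theta:\Omega\to[1/4,1/2]$, and $A_{k+1}\|\theta-\theta_k\|_\infty\le2^{-k}$. Let $U$ be multiplication by $\exp(2\pi\sqrt{-1}\,\theta)$ on $L^2(\Omega)$. For $n$ in block $(k,i)$ put
$$\varphi_n(w)=1-\chi_k(w_k-i).$$
If $w_k=i$, then $\varphi_n(w)=0$. Otherwise $m_n\theta_k(w)$ is an integer. Therefore
$$\|U^{m_n}\varphi_n-\varphi_n\|\le2\pi m_n\|\theta-\theta_k\|_\infty,$$
and these numbers are summable.

By (4.1), $\|\varphi_n-1\|^2\le16/k^2$ in stage $k$. Along any increasing sequence of indices, the squared increments within stage $k$ total at most $196/k^2$, and at most two increments enter or leave that stage. So $\{\varphi_n\}$ has finite 2-variation. Its limit $1$ is not fixed by $U$, and Lemma 2.5(b) applies.

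## 5 Conclusions

For uniformly Lipschitzian, quasi-asymptotically pseudocontractive families with a common fixed point on a bounded closed convex set, the sequential, greedy and cyclic algorithms admit exactly the same exponents $m_n\to\infty$. In each of the four settings considered, the only obstruction is recurrence of a unitary operator along $\{m_n\}$. Compactness of the domain reduces the test to plane rotations, and summable error terms make it a square-summability test.

We have not determined whether the conditions of Theorem 3.2 remain necessary for nonexpansive mappings, or whether (P₂) remains necessary when compact domains are replaced by finite-dimensional ones.
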